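# Spark and Dirac Combs under Multidimensional Fourier Sampling of Prime Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the sparse null vectors of matrices obtained by deleting rows from the $d$-dimensional DFT matrix of prime side $p$. If a nonzero signal has support $S$ and its DFT has support $X$, then $K=|S||X|/p^d$ is at least one. Equality holds only for Dirac combs, i.e. scaled and modulated indicators of affine subspaces. We show that whenever $K\le p/7000$, the signal is a linear combination of at most $K+3K^2/p$ Dirac combs of a common dimension, whose supports and spectra are almost filled by $S$ and $X$. The constants do not depend on $d$. For $d\ge3$ the range of $K$ is optimal up to the constant factor. As a consequence, keeping $\lambda$ samples on every line in frequency space improves the classical lower bound on spark by the factor $0.99(\lambda+1)$, provided $\lambda+1$ exceeds neither $p/7000$ nor the number of deleted rows.**

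***Index Terms*—Spark, multidimensional Fourier sampling, uncertainty principle, Dirac comb, Chebotarëv's theorem**

## I. Introduction

This paper describes the short linear dependencies among the columns of a multidimensional DFT matrix of prime side from which some rows have been deleted. The size of the shortest dependency is the spark. It decides how sparse a signal must be for the remaining Fourier samples to determine it.

In one dimension Chebotarëv's theorem settles the matter: at prime length every choice of rows has full spark [2], [3]. This fails in two dimensions. Biswas, Dasgupta, Jacob and Mudumbai [1], motivated by MRI, showed that spark collapses on lines of integer slope and on rectangular grids. One would like to know what can cause such a collapse for an arbitrary sampling pattern.

A short dependency is a sparse signal whose DFT is supported on the deleted rows. Let $S$ and $X$ be the supports of the signal and of its DFT, and put $K=|S||X|/p^d$. The uncertainty principle of Donoho and Stark [4], [5] says that $K\ge1$, with equality only for Dirac combs. Meshulam [6] refined the inequality, and Bonami and Ghobber [7] studied the cases of equality in the refinement.

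The closest earlier work is that of Biró and Lev [8], for $d=2$. They proved $|S||X|\ge3p(p-2)$ apart from explicit exceptions. They also suggested that for each fixed bound on $K$, one of $S$ and $X$ should lie on boundedly many lines.

Our main result, Theorem 6.1, holds in every dimension and lets $K$ grow linearly with $p$:

> If $K\le p/7000$, the signal is a linear combination of at most $K+3K^2/p$ Dirac combs, all of the same dimension.

In this range $K$ therefore counts combs, with an asymptotic constant of one. The statement suggested in [8] is the special case of $d=2$ and bounded $K$. For $d\ge3$ the range cannot be extended to $K\le p$, because signals supported on quadric cones then appear.

Section II recalls the uncertainty inequalities we use. Section III defines comb expansions and gives a covering criterion for their existence. Section IV reduces the 2-D DFT modulo $p$, and Section V uses this reduction to treat the plane. Section VI passes to all dimensions with only a bounded loss in the constant, and shows that the range is optimal. Section VII gives the consequences for spark. Section VIII concludes.

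## II. Background

Throughout, $p$ is prime, $\mathbb F_p=\{0,\dots,p-1\}$ is the field with $p$ elements, and $\omega=e^{j2\pi/p}$. A *signal* is a function $f:\mathbb F_p^d\to\mathbb C$. Its DFT is
$$\hat f(k)=\sum_x f(x)\,\omega^{k^\top x}.$$
Write $S(f)$ for the support of $f$, and $X(f)$ for its *spectrum*, the support of $\hat f$.

Let $\boldsymbol W^{(d)}(\Omega)$ comprise the rows of the DFT matrix indexed by $\Omega$, and let $Z=\mathbb F_p^d\setminus\Omega$ be nonempty. Then
$$\operatorname{spark}\boldsymbol W^{(d)}(\Omega)=\min\{|S(f)| : f\ne0,\ X(f)\subset Z\}.$$
For $f\ne0$ the Donoho–Stark inequality reads
$$K(f):=|S(f)|\,|X(f)|/p^d\ge1. \tag{II.1}$$
It gives the classical lower bound $p^d/|Z|$ on the spark.

We use the following case of Meshulam's theorem [6].

**Theorem 2.1:** If $|S(f)|=ap^i$ with $0\le i<d$ an integer and $1\le a\le p$, then
$$|X(f)|\ge(p+1-a)\,p^{d-i-1}.$$

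The same holds with support and spectrum exchanged. In particular, a nonzero combination of at most $t\le p$ characters of $\mathbb F_p^d$ vanishes on at most a fraction $(t-1)/p$ of the points.

## III. Notation and Preliminaries

An *$r$-flat* is a translate of an $r$-dimensional subspace of $\mathbb F_p^d$, and that subspace is its *direction*. Distinct $r$-flats share at most $p^{r-1}$ points. A flat is *$\theta$-full* in a set if at least a fraction $\theta$ of its points belong to the set.

An $r$-flat $F=a+H$ and a $(d-r)$-flat $G$ are *matched* if $G=\eta+H^\perp$ for some $\eta$. Their *comb* is
$$\phi_{F,G}(x)=p^{-r/2}\,1_F(x)\,\omega^{-\eta^\top x}.$$
It has unit norm, support $F$ and spectrum $G$. The choice of $\eta\in G$ affects only a scalar factor.

Let $\mathcal F$ be a family of $s$ flats of dimension $r$, and $\mathcal G$ a family of $t$ flats of dimension $d-r$. Denote by $\mathcal C(\mathcal F,\mathcal G)$ the span of the combs of their matched pairs. We use the following terms.

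- A *comb expansion of dimension $r$* of $f$ is a representation of $f$ in some $\mathcal C(\mathcal F,\mathcal G)$ in which every flat belongs to a comb with nonzero coefficient. It has at most $st$ terms.
- A nonzero signal has *type* $(r,\sigma,\tau)$, for real $\sigma,\tau\ge1$, if $|S(f)|\le\sigma p^r$ and $|X(f)|\le\tau p^{d-r}$.
- For a signal of this type, a comb expansion of dimension $r$ is *tight* if $s\le\frac43\sigma$, $t\le\frac43\tau$, and its flats are $\frac34$-full in $S(f)$ and $X(f)$ respectively.
- $\mathcal P(d,r,\gamma)$ is the statement that every signal on $\mathbb F_p^d$ of type $(r,\sigma,\tau)$ with $\sigma\tau\le\gamma p$ has a tight expansion.

These notions are invariant under linear changes of coordinates. The DFT takes combs to multiples of combs, and applying it twice gives $p^df(-x)$. Hence
$$\mathcal P(d,r,\gamma)\iff\mathcal P(d,d-r,\gamma). \tag{III.1}$$

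The first lemma shows that a few combs cannot cancel much.

**Lemma 3.1:** Suppose $s+t\le p+1$, and put $\delta=(s+t-2)/p$. Suppose $\phi_{F,G}$ has a nonzero coefficient in a representation of $f\in\mathcal C(\mathcal F,\mathcal G)$. Then $F$ contains at least $(1-\delta)p^r$ points of $S(f)$ that lie on no other member of $\mathcal F$. The corresponding statement holds for $G$, $X(f)$ and $\mathcal G$. In particular, the combs spanning $\mathcal C(\mathcal F,\mathcal G)$ are linearly independent.

*Proof:* The terms with support $F$ form a nonzero combination of at most $t$ distinct characters on $F\cong\mathbb F_p^r$. By Theorem 2.1, or trivially if $r=0$, it vanishes on at most a fraction $(t-1)/p$ of $F$. The other flats cover at most a fraction $(s-1)/p$ of $F$. This proves the claim for $F$, and the claim for $G$ follows on passing to $\hat f$. Independence follows because $\delta<1$. ■

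**Lemma 3.2:** If $|S|\le\sigma p^r$ and $\sigma\le p/9$, then at most $3\sigma$ flats of dimension $r$ are $\frac12$-full in $S$.

*Proof:* Otherwise take $s=\lfloor3\sigma\rfloor+1$ of them. Inclusion and exclusion gives
$$|S|\ge\frac s2\Big(1-\frac{s-1}p\Big)p^r\ge\frac s3\,p^r>\sigma p^r,$$
a contradiction. ■

The next lemma reduces our task to a covering problem. Its proof is a block version of the projection argument in [4].

**Lemma 3.3:** Let $f$ have type $(r,\sigma,\tau)$ with $\sigma\tau\le p/36$. Suppose $S(f)$ is covered by $r$-flats that are $\frac12$-full in $S(f)$, and $X(f)$ is covered by $(d-r)$-flats that are $\frac12$-full in $X(f)$. Then $f$ has a tight expansion.

*Proof:* Call the covering families $\mathcal F=\{F_1,\dots,F_s\}$ and $\mathcal G=\{G_1,\dots,G_t\}$. By Lemma 3.2, $st\le p/4$. Let $V$ be the space of signals with support in $\bigcup F_i$ and spectrum in $\bigcup G_l$. It contains $f$ and $\mathcal C(\mathcal F,\mathcal G)$.

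Let $\Pi_F$ and $\Pi_G$ be the orthogonal projections onto the signals with support in $F$ and with spectrum in $G$. Let $F$ have direction $H$ and let $G$ have direction $H'^\perp$. The $(x,y)$ entry of $\Pi_G$ has modulus $p^{-r}$ if $x-y\in H'$, and is zero otherwise. If $H=H'$, then $\Pi_F\Pi_G$ is the projection onto $\phi_{F,G}$. If $H\ne H'$, the absolute row sums give
$$\|\Pi_F\Pi_G\|^2=\|\Pi_F\Pi_G\Pi_F\|\le p^{-r}|H\cap H'|\le1/p. \tag{III.2}$$

For $g\in V$, let $g_i$ be the restriction of $g$ to $F_i\setminus\bigcup_{i'<i}F_{i'}$. Define $h_l$ by restricting $\hat g$ to $G_l\setminus\bigcup_{l'<l}G_{l'}$. Then $g=\sum g_i=\sum h_l$, and both sums are orthogonal.

Suppose $\langle g_i,\phi_{F_i,G_l}\rangle=0$ for every matched pair. Then $\langle g_i,h_l\rangle=0$ for those pairs, and (III.2) gives
$$\|g\|^2=\sum_{i,l}\langle g_i,h_l\rangle\le p^{-1/2}\sum_i\|g_i\|\sum_l\|h_l\|\le\sqrt{st/p}\;\|g\|^2.$$
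Thus $g=0$. So $\dim V$ is at most the number of matched pairs, and Lemma 3.1 yields $V=\mathcal C(\mathcal F,\mathcal G)$.

Now discard the flats that $f$ does not use. Since $s+t-2<st\le p/4$, Lemma 3.1 shows that the resulting expansion is tight. ■

## IV. The 2-D DFT modulo $p$

In this section $d=2$ and $p$ is odd. As in proofs of Chebotarëv's theorem [2], [9], we work at the prime dividing $\omega-1$. We use a reduction that treats a signal and its DFT symmetrically.

Every function $c:\mathbb F_p^2\to\mathbb F_p$ is uniquely a polynomial of degree less than $p$ in each variable. Its *degree* is the total degree of this polynomial. Its *top form* is the homogeneous part of that degree, viewed in the graded ring
$$A=\mathbb F_p[x_1,x_2]/(x_1^p,x_2^p).$$
By the Schwartz–Zippel bound,
$$|\operatorname{supp}c|\ge p\,(p-\deg c)\qquad(c\ne0). \tag{IV.1}$$

Choose $\rho$ with $\rho^2=\omega-1$. It is a root of the Eisenstein polynomial $((1+z^2)^p-1)/z^2$. So $\mathbb K=\mathbb Q(\rho)$ has a valuation $\nu$ with $\nu(\rho)=1$ and $\nu(p)=2p-2$, and for rational $q_i$,
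$$\nu\Big(\sum_{i=0}^{2p-3}q_i\rho^i\Big)=\min_i\,(\nu(q_i)+i). \tag{IV.2}$$
Let $O$ be the valuation ring. A bar denotes reduction to $O/\rho O=\mathbb F_p$.

For $\alpha\in\{0,\dots,p-1\}^2$ put $\binom x\alpha=\binom{x_1}{\alpha_1}\binom{x_2}{\alpha_2}$, reading $x_1,x_2$ as integers in $[0,p-1]$. These functions form a basis of the signals. Let $\Lambda$ be the free $O$-module of signals
$$f=\sum_\alpha c_\alpha\,\rho^{|\alpha|}\binom x\alpha,\qquad c_\alpha\in O.$$
The *reduction* of such a signal is
$$[f]=\sum_\alpha\bar c_\alpha\,x^\alpha/\alpha!\in A.$$

Finally define $\Phi u=u(\partial_1,\partial_2)\,(k_1k_2)^{p-1}$. This is a linear bijection from $A$ to its copy in the variables $k$. It takes degree $n$ to degree $2p-2-n$, and a check on monomials gives
$$\Phi(x_iu)=\partial_i\Phi u,\qquad\Phi(\partial_iu)=-k_i\Phi u. \tag{IV.3}$$

**Lemma 4.1:** If $f\in\Lambda$, then $\rho^{2-2p}\hat f\in\Lambda$ and $[\rho^{2-2p}\hat f]=\Phi[f]$.

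*Proof:* By the Kronecker structure it suffices to treat one variable, with the factor $\rho^{1-p}$. Expanding $\omega^{kx}=(1+(\omega^x-1))^k$ shows that the DFT of $\binom xa$ is $\sum_bM_{ab}\binom kb$, where
$$M_{ab}=\sum_x\binom xa(\omega^x-1)^b=\sum_{i\ge b}\rho^{2i}\sum_x\binom xa q_{b,i}(x).$$
Here $q_{b,i}$ is an integer-valued polynomial of degree at most $i$, and $q_{b,b}=x^b$.

Since $\sum_{x=0}^{p-1}\binom xl=\binom p{l+1}$, the inner sum is divisible by $p$ when $a+i<p-1$.

In the scaled bases, the matrix entry of interest is $\rho^{1-p+a-b}M_{ab}$. Its $i$-th term has valuation at least $(a+i-p+1)+(i-b)$, and at least $2p-2$ more if $a+i<p-1$. So this valuation is positive unless $i=b=p-1-a$. In that case the term reduces to
$$\sum_x\binom xa x^{p-1-a}\equiv-1/a!\pmod p.$$
The reduced map therefore sends $x^a$ to $-k^{p-1-a}/(p-1-a)!$. By Wilson's theorem this equals $\partial^ak^{p-1}$. ■

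**Lemma 4.2:** If $f\in\Lambda$, then every nonzero homogeneous component of $[f]$ is the top form of an $\mathbb F_p$-valued function supported in $S(f)$.

*Proof:* Let the component have degree $n$. If $n=2p-2$, use a multiple of the indicator of any point of $S(f)$.

Otherwise let $R:\mathbb K\to\mathbb Q$ extract the coefficient $q_0$ in (IV.2). It is $\mathbb Q$-linear, and $\nu(Rz)\ge\nu(z)$. The rational signal
$$R(\rho^{-n}f(x))=\sum_\alpha R(c_\alpha\rho^{|\alpha|-n})\binom x\alpha$$
is supported in $S(f)$. Its coefficients are rational with valuation at least $-n>-\nu(p)$, so they are $p$-integral. Modulo $p$ they vanish for $|\alpha|>n$ and equal $\bar c_\alpha$ for $|\alpha|=n$. Reducing this signal modulo $p$ gives the required function. ■

We next locate the supports of these functions. The following lemma is a form of the Cayley–Bacharach bound for plane point sets; see [10]–[12]. We include a proof of the version we need.

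**Lemma 4.3:** Let $w\ge2$ be an integer. Let $T\subset\mathbb F_p^2$ be nonempty and carry nonzero weights $c(x)\in\overline{\mathbb F}_p$ such that $\sum_Tc(x)h(x)=0$ whenever $\deg h\le w-3$. Let $C$ be a nonzero polynomial over $\overline{\mathbb F}_p$ of least degree $m$ vanishing on $T$.

(i) If $m\ge w/2$, then $|T|\ge w^2/4$.

(ii) If $m<w/2$, then every factor of $C$ of degree $m_1\ge1$, including $C$ itself, vanishes on at least $m_1(w-m)$ points of $T$.

*Proof:* Let $H(i)$ be the dimension of the space of restrictions to $T$ of polynomials of degree at most $i$, with $H(-1)=0$. Put $D=\lfloor(w-1)/2\rfloor$ and $D'=w-3-D$, so that $D'\in\{D-2,D-1\}$. The spaces for $D$ and $D'$ are orthogonal under the nondegenerate form $\sum_Tc\,gh$. Hence
$$H(D)+H(D')\le|T|. \tag{IV.4}$$

If $m\ge w/2$, then $m>D$. The left side of (IV.4) is then $\binom{D+2}2+\binom{D'+2}2\ge w^2/4$. This proves (i).

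Now let $m\le D$. Let $C_0$ be the greatest common divisor of the polynomials of degree at most $D$ that vanish on $T$. We claim that $C_0$ vanishes on $T$.

Suppose $C_0(x_0)\ne0$ for some $x_0\in T$. The quotients by $C_0$ vanish on $T\setminus\{C_0=0\}$, and they form a vector space with no common factor. As the field is infinite, two of them are coprime. Their degrees $e_1,e_2$ lie between $1$ and $D-\deg C_0$.

The intersection of two coprime plane curves imposes independent conditions on polynomials of degree $e_1+e_2-2$, since its Hilbert function reaches $e_1e_2$ there [10]. So some $h$ of at most that degree vanishes at all their common zeros except $x_0$, and not at $x_0$. Then $C_0h$ has degree at most $2D-2\le w-3$ and is nonzero at exactly one point of $T$. This contradicts the hypothesis and proves the claim.

Thus $C_0$ is a scalar multiple of $C$. For $m-2\le i\le D$ it follows that
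$$H(i)=\binom{i+2}2-\binom{i-m+2}2=mi+\frac{m(3-m)}2.$$
Now (IV.4) gives $|T|\ge m(w-m)$.

Finally let $C=C_1C_2$ with $\deg C_1=m_1$, and put $T_1=T\setminus\{C_2=0\}$. By the minimality of $m$, the set $T_1$ is nonempty and $C_1$ has least degree among the nonzero polynomials vanishing on it. The weights $cC_2$ on $T_1$ satisfy the hypothesis with $w_1=w-m+m_1>2m_1$. The bound just proved gives $|T_1|\ge m_1(w_1-m_1)=m_1(w-m)$. ■

Over a prime field, only lines can be this rich in points when $w-m$ is large. The point count below is due to Stöhr and Voloch [13]. A related covering by lines, for the code of the projective plane, was obtained by Szőnyi and Weiner [14].

**Lemma 4.4:** Let $c:\mathbb F_p^2\to\mathbb F_p$ be nonzero, of degree $2p-w$, with support $T$ of size less than $w^2/4$. Then there is an integer $1\le m<w/2$ with $m(w-m)\le|T|$ such that one of the following holds.

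(i) $2w\le3m+p-1$.

(ii) $T$ is covered by lines of $\mathbb F_p^2$ that each contain at least $w-m$ points of $T$.

*Proof:* Polynomials of degree below $2p-2$ sum to zero on $\mathbb F_p^2$. So Lemma 4.3 applies, and it gives a curve of degree $m<w/2\le p$ with $m(w-m)\le|T|$. A linear component contains at least $w-m\ge2$ points of $T$, so it is defined over $\mathbb F_p$. If all components are linear, (ii) holds.

Otherwise let $B(x,y)$ be an irreducible factor of degree $2\le m_1<p$, and put
$$B^*=(x^p-x)B_x+(y^p-y)B_y.$$
Suppose $B$ divides $B^*$. After exchanging the variables if necessary, there is a point of the curve where $B_y\ne0$. There we write the curve as a power series $y=\psi(x)$, and obtain $\psi^p-\psi=(x^p-x)\psi'$. Differentiating gives $\psi''=0$. So the tangent meets the curve with multiplicity at least $p>m_1$, contrary to Bézout's theorem.

Thus $B$ and $B^*$ are coprime. At each zero of $B$ in $\mathbb F_p^2$, the polynomial $B+B^*$ vanishes to order at least two. By Bézout's theorem there are at most $m_1(m_1+p-1)/2$ such zeros. Comparing with Lemma 4.3(ii) gives $2(w-m)\le m+p-1$, which is (i). ■

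## V. Comb expansions in the plane

Section IV controls only the reduction of a signal. The signal could still have further nonzero entries that the reduction does not see. We exclude them by counting dimensions.

For each of the $p+1$ directions in $\mathbb F_p^2$, fix a spanning vector $v$ and a nonzero linear form $\ell_v=\ell_{v1}x_1+\ell_{v2}x_2$ that vanishes at $v$. Put $\partial_v=v_1\partial_1+v_2\partial_2$.

**Lemma 5.1:** Let $a_v$ and $b_v$ be nonnegative integers with sums $s$ and $t$, where $st<p$. Put $Q=\prod_v\ell_v^{a_v}$ and $\Delta=\prod_v\partial_v^{b_v}$. Then
$$E=\{u\in A: Qu=0,\ \Delta u=0\}$$
has dimension at most $\sum_va_vb_v$.

*Proof:* If $st=0$, then $E=0$. So assume $s,t\ge1$, which gives $s+t\le p$. Let
$$E_v=\{u\in A:\ell_v^{a_v}u=0,\ \partial_v^{b_v}u=0\}.$$
Linear substitutions preserve the ideal $(x_1^p,x_2^p)$. Taking $\ell_v$ as one coordinate shows that $\dim E_v=a_vb_v$. As $E$ is graded, it suffices to show that each nonzero homogeneous $u\in E$ lies in $\sum_vE_v$.

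First suppose $u$ has degree $n=p-1-e$ with $e\ge0$. Regard $u$ as an ordinary binary form. Then
$$Qu=B_1x_1^p+B_2x_2^p \tag{V.1}$$
for some forms $B_1,B_2$. In particular $n+s\ge p$, so $e\le s-1$ and $t\le n$.

Since $n<p$, forms of degree $n$ are perfectly paired with homogeneous differential operators of order $n$ with constant coefficients. Under this pairing, $\ker\Delta$ is the annihilator of the multiples of $\Delta$. These are the common multiples of the pairwise coprime operators $\partial_v^{b_v}$. Hence $\ker\Delta=\sum_v\ker\partial_v^{b_v}$ in degree $n$, and we can write
$$u=\sum_{b_v>0}u_v,\qquad u_v=\ell_v^{\,n-b_v+1}h_v,\qquad\deg h_v=b_v-1.$$

Put $\Theta=\prod_{b_v>0}\ell_v^{b_v+e}$ and $\Theta_v=\Theta/\ell_v^{b_v+e}$. Then
$$\Theta u_v=\ell_v^ph_v\Theta_v=(\ell_{v1}x_1^p+\ell_{v2}x_2^p)\,h_v\Theta_v.$$
Multiplying (V.1) by $\Theta$ gives $D_1x_1^p+D_2x_2^p=0$, where
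$$D_i=Q\sum_{b_v>0}\ell_{vi}h_v\Theta_v-\Theta B_i.$$
These forms have degree at most
$$t(1+e)+s-1-e\le t+s-1+(t-1)(s-1)=st<p.$$
As $x_2^p$ divides $D_1$ and $x_1^p$ divides $D_2$, both are zero.

Fix $v$ with $b_v>0$, choose $i$ with $\ell_{vi}\ne0$, and reduce the equation $D_i=0$ modulo $\ell_v^{b_v+e}$. This shows that $\ell_v^{b_v+e}$ divides $Qh_v\Theta_v$, and hence divides $\ell_v^{a_v}h_v$. So $\ell_v^p$ divides $\ell_v^{a_v}u_v$, and $u_v\in E_v$.

Now suppose $u$ has degree at least $p$. Then $\Phi u$ has degree less than $p$. By (IV.3), $\Phi$ turns multiplication by $\ell_v$ into differentiation along $(\ell_{v1},\ell_{v2})$. It turns $\partial_v$ into multiplication by $-v^\top k$, a form that vanishes on that vector. So $\Phi u$ solves a system of the same kind with the $a_v$ and $b_v$ exchanged. The case already treated gives $\Phi u\in\sum_v\Phi E_v$. ■

**Theorem 5.1:** $\mathcal P(2,1,1/36)$ holds.

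*Proof:* Let $f$ have type $(1,\sigma,\tau)$ with $\sigma\tau\le p/36$; in particular $p$ is odd. Let $\mathcal F$ and $\mathcal G$ comprise all lines that are $\frac12$-full in $S(f)$ and $X(f)$ respectively. Lemma 3.2 gives $s\le3\sigma$ and $t\le3\tau$. Hence $s,t\le p/12$ and $st\le p/4$.

Put
$$S'=S(f)\cup\bigcup\mathcal F,\qquad X'=X(f)\cup\bigcup\mathcal G.$$
Then $|S'|\le\frac52\sigma p<0.07p^2$. A line outside $\mathcal F$ contains fewer than $p/2+p/12$ points of $S'$. The corresponding bounds hold for $X'$ and $\mathcal G$.

Let $V$ be the space of signals with support in $S'$ and spectrum in $X'$. It is defined by linear equations over $\mathbb K$. The module $V\cap\Lambda$ has rank $\dim V$. It is a direct summand of $\Lambda$, because the quotient is torsion free. Hence
$$\dim_{\mathbb C}V=\dim_{\mathbb F_p}\{[g]:g\in V\cap\Lambda\}. \tag{V.2}$$

Let $u$ be a nonzero homogeneous component of such a $[g]$, of degree $2p-w$. By Lemmas 4.1 and 4.2:

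- $u$ is the top form of a function $c$ supported in $S'$;
- $\Phi u$ is the top form of a function $c'$ of degree $w-2$ supported in $X'$.

Applying (IV.1) to $c'$ gives $w>0.93p$. So Lemma 4.4 applies to $c$, with $m\le2|S'|/w<0.16p$. Its alternative (i) is impossible. Thus the support of $c$ is covered by lines that each contain more than $0.77p$ points of $S'$, and these lines must belong to $\mathcal F$. In the same way, the support of $c'$ is covered by $\mathcal G$.

Let $a_v$ count the lines of $\mathcal F$ with direction $v$. Let $b_v$ count the lines of $\mathcal G$ of the form $v^\top k=\text{const}$. The product of the equations of the lines of $\mathcal F$ annihilates $c$. Replacing $x_i^p$ by $x_i$ lowers degree, so the terms of highest degree give $Qu=0$ in $A$. Similarly $\prod_v(v^\top k)^{b_v}\,\Phi u=0$, which by (IV.3) means $\Delta u=0$.

Lemma 5.1 and (V.2) now give $\dim V\le\sum_va_vb_v$. This is the number of matched pairs. By Lemma 3.1, $V=\mathcal C(\mathcal F,\mathcal G)$. In particular $\mathcal F$ covers $S(f)$ and $\mathcal G$ covers $X(f)$, so Lemma 3.3 applies. ■

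## VI. Comb expansions in any dimension

We now argue by induction on the dimension. Losing a fixed factor at each step would make the result depend on $d$. We avoid this in two ways. We cut the signal into slices of nearly equal support, so that the losses form a convergent product. We also end each step with Lemma 3.3, which restores the constants in the definition of a tight expansion.

**Lemma 6.1:** Let $q\ge1$ and $0<\gamma\le1/36$. If $\mathcal P(q+1,1,\gamma)$ holds, then $\mathcal P(q+r,r,\gamma/12)$ holds for every $r\ge1$.

*Proof:* The conclusion is vacuous unless $p\ge12/\gamma\ge432$, which we assume. Put
$$\gamma_1=\gamma,\qquad\gamma_2=\frac\gamma{11},\qquad\gamma_r=\frac{\gamma_{r-1}}{1+p^{1-r/2}}\quad(r\ge3).$$
Since $\sum_{r\ge3}p^{1-r/2}=1/(\sqrt p-1)<0.06$, every $\gamma_r$ is at least $\gamma/12$.

We prove $\mathcal P(q+r,r,\gamma_r)$ by induction on $r$. Let $r\ge2$ and $d=q+r$. Let $f$ have type $(r,\sigma,\tau)$ with $\sigma\tau\le\gamma_rp$, and write $S=S(f)$ and $X=X(f)$.

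*Step 1: balanced slices.* A uniformly random nonzero linear functional agrees at two given distinct points with probability less than $1/p$. So for some such functional, the parts $S_a$ of $S$ in its level sets satisfy $\sum_a|S_a|^2\le|S|+|S|^2/p$. Equivalently, $\sum_a(|S_a|-|S|/p)^2\le|S|$. Hence for every $a$,
$$|S_a|\le\frac{|S|}p+\sqrt{|S|}\le\sigma'p^{r-1},\qquad\sigma':=(1+p^{1-r/2})\sigma\le2\sigma. \tag{VI.1}$$
Choose coordinates $x=(y,a)\in\mathbb F_p^{d-1}\times\mathbb F_p$ in which this functional is $a$.

The spectrum of each slice $f(\cdot,a)$ lies in the projection $X^*$ of $X$ onto the first $d-1$ coordinates, and $|X^*|\le\tau p^q$. So every nonzero slice has type $(r-1,\sigma',\tau)$. As $\sigma'\tau\le\gamma_{r-1}p$, it has a tight expansion.

Let $\mathcal G$ be the set of all spectral flats in these expansions. They are $q$-flats that are $\frac34$-full in the single set $X^*$. Lemma 3.2 gives $|\mathcal G|\le3\tau$.

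*Step 2: regrouping by spectrum.* For $G\in\mathcal G$, let $f_G(\cdot,a)$ be the sum of the terms with spectrum $G$ in the expansion of $f(\cdot,a)$. Then
$$f=\sum_{G\in\mathcal G}f_G. \tag{VI.2}$$
Write $G=\eta+H^\perp$, where $H\subset\mathbb F_p^{d-1}$ has dimension $r-1$. Within a slice, the terms of $f_G$ have parallel and hence disjoint supports. So $S(f_G)$ is a union of at most $\frac43\sigma'p\le\frac83\sigma p$ cosets of $H\times\{0\}$, each $\frac34$-full in $S$.

The spectrum of $f_G$ lies in $G\times\mathbb F_p$. Let $J_G$ be the part of $G$ covered by the other members of $\mathcal G$. Then $|J_G|\le3\tau p^{q-1}$, and
$$\hat f_G=\hat f\quad\text{on }(G\setminus J_G)\times\mathbb F_p. \tag{VI.3}$$
Therefore $|X(f_G)|\le|X|+p|J_G|\le4\tau p^q$.

*Step 3: passing to a quotient.* The signal $\omega^{\eta^\top y}f_G(y,a)$ is constant on the cosets of $H\times\{0\}$. It defines a signal on the quotient, which has dimension $q+1$. The characters of the quotient are indexed by $H^\perp\times\mathbb F_p$, and the spectrum of this signal is a translate of $X(f_G)$.

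By Step 2 the quotient signal has type $(1,\frac83\sigma,4\tau)$. Since $\frac{32}3\sigma\tau\le\gamma p$, it has a tight expansion by hypothesis.

Pulling this back gives a comb expansion of $f_G$ of dimension $r$. Its spatial flats $F$ are unions of cosets of $H\times\{0\}$ and are $\frac34$-full in $S(f_G)$. Its spectral flats $\Gamma$ are $q$-flats in $G\times\mathbb F_p$ and are $\frac34$-full in $X(f_G)$.

*Step 4: returning to $S$ and $X$.* At least three quarters of the cosets that make up $F$ lie in $S(f_G)$, and each of those is $\frac34$-full in $S$. So $F$ is $\frac9{16}$-full in $S$.

Suppose the direction of some $\Gamma$ contained the last coordinate vector. A flat $F$ matched with it would then lie in one slice. By (VI.1) this gives $\frac9{16}p^r\le2\sigma p^{r-1}$, which is false because $\sigma\le p/36$.

Thus each $\Gamma$ projects bijectively onto $G$. At most a fraction $3\tau/p\le1/4$ of it lies over $J_G$. By (VI.3), $\Gamma$ is $\frac12$-full in $X$.

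By (VI.2), the flats $F$ cover $S$ and the flats $\Gamma$ cover $X$ as $G$ ranges over $\mathcal G$. Lemma 3.3 completes the induction. ■

Two applications of this lemma, with the DFT in between, reach every pair $(d,r)$ with $0<r<d$. This gives the main result.

**Theorem 6.1:** Let $p$ be prime, $d\ge1$, and let $f$ be a nonzero signal on $\mathbb F_p^d$. Suppose $K=K(f)\le p/7000$; if $d\le2$, it suffices that $K\le p/48$. Then for some $0\le r\le d$, $f$ has a comb expansion of dimension $r$ with $s$ spatial and $t$ spectral flats, where
$$K\le st\le K+\frac{3K^2}p. \tag{VI.4}$$
These flats are $(1-\delta)$-full in $S(f)$ and $X(f)$ respectively, where $\delta=(s+t-2)/p\le2K/p$. In particular, $f$ is a linear combination of at most $K+3K^2/p$ combs.

*Proof:* Theorem 5.1 and Lemma 6.1 give $\mathcal P(r+1,r,1/432)$ for all $r\ge1$. By (III.1), $\mathcal P(q+1,1,1/432)$ holds for all $q\ge1$. A second use of Lemma 6.1 gives $\mathcal P(d,r,1/5184)$ for all $0<r<d$.

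The statement $\mathcal P(d,0,1/36)$ follows from Lemma 3.3. Indeed, the points of $S(f)$ are $0$-flats, and by Theorem 2.1 the whole space is $\frac12$-full in $X(f)$. Then $\mathcal P(d,d,1/36)$ follows from (III.1).

Next we find $r$. Write $|S(f)|=ap^i$ as in Theorem 2.1, so that $K\ge a(p+1-a)/p$. This excludes $p/4\le a\le3p/4$. If $a<p/4$ take $r=i$, and if $a>3p/4$ take $r=i+1$.

In both cases Theorem 2.1 shows that one of $|S(f)|/p^r$ and $|X(f)|/p^{d-r}$ is at least $1$ and the other is at least $3/4$. Hence $f$ has a type $(r,\sigma,\tau)$ with $\sigma\tau\le\frac43K$. Under either hypothesis on $K$, it has a tight expansion.

For this expansion $st\le\frac{16}9\sigma\tau\le\frac{64}{27}K<0.05p$, so $\delta\le st/p<0.05$. Lemma 3.1 gives
$$(1-\delta)sp^r\le|S(f)|\le sp^r,\qquad(1-\delta)tp^{d-r}\le|X(f)|\le tp^{d-r}.$$
Multiplying these,
$$(1-\delta)^2st\le K\le st. \tag{VI.5}$$
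Thus $st\le1.11K$ and $\delta\le2K/p$. Finally $st-K\le2\delta st\le2(st)^2/p\le3K^2/p$. ■

If in addition $3K^2<p$, then (VI.4) gives exactly $st=\lceil K\rceil$.

A classical Gauss sum identity shows that the range of Theorem 6.1 has the right order.

**Theorem 6.2:** Let $p$ be odd and $d\ge3$. There is a nonzero signal with $K(f)<p$ that has the following property. For every $r$, either no $r$-flat has more than a fraction $2/p$ of its points in $S(f)$, or no $(d-r)$-flat has more than that fraction in $X(f)$.

*Proof:* Let $\epsilon$ be a nonsquare in $\mathbb F_p$. For $v\in\mathbb F_p^2$ put $z_v=(v_1^2,v_1v_2,v_2^2,0,\dots,0)$, and define
$$f=\sum_v\big(1_{\{z_v\}}-1_{\{\epsilon z_v\}}\big).$$
Then $f(1,0,\dots,0)=2$ and $f(0)=0$. Its support lies in the cone $x_1x_3=x_2^2$ inside $\mathbb F_p^3\times\{0\}$, so $|S(f)|<p^2$.

With $q_k(v)=k_1v_1^2+k_2v_1v_2+k_3v_2^2$, we have
$$\hat f(k)=\sum_v\big(\omega^{q_k(v)}-\omega^{\epsilon q_k(v)}\big).$$
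If $q_k$ is nondegenerate, the discriminants of $q_k$ and $\epsilon q_k$ differ by a square. The two forms are then equivalent, so $\hat f(k)=0$. Thus $X(f)$ lies in the quadric $k_2^2=4k_1k_3$, which has $p^{d-1}$ points. Hence $K(f)<p$.

A nondegenerate quadric cone in $\mathbb F_p^3$ contains no plane. So it contains at most a fraction $2/p$ of any flat of dimension at least two. For $r\ge2$ this bounds the fraction of an $r$-flat in $S(f)$, since a flat not contained in $\mathbb F_p^3\times\{0\}$ has at most a fraction $1/p$ there. For $r\le1$, every $(d-r)$-flat projects onto a flat of dimension at least two in the first three coordinates, which gives the bound for $X(f)$. ■

## VII. Spark with deleted rows

Let $Z$ be the nonempty set of deleted rows and $\Omega$ its complement. Let $\lambda$ be the smallest number of points of $\Omega$ on a line of $\mathbb F_p^d$. It can be computed in time polynomial in the size of the matrix. One always has
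$$\operatorname{spark}\boldsymbol W^{(d)}(\Omega)\le(\lambda+1)p^{d-1}. \tag{VII.1}$$
To see this, take a line $\eta+\mathbb F_pv$ with $\lambda$ samples. Every signal $\omega^{-\eta^\top x}g(v^\top x)$ has its spectrum on that line. Some nonzero $g$ with at most $\lambda+1$ nonzero entries satisfies the remaining $\lambda$ linear conditions.

In the other direction, Theorem 6.1 improves the classical bound $p^d/|Z|$.

**Theorem 7.1:** For every prime $p$ and every $d\ge1$,
$$\operatorname{spark}\boldsymbol W^{(d)}(\Omega)\ge0.99\,\min\Big\{\lambda+1,\ \frac p{7000},\ |Z|\Big\}\,\frac{p^d}{|Z|}.$$

*Proof:* A nonzero null vector $f$ satisfies $|S(f)|\ge K(f)p^d/|Z|$. So we may assume $K(f)\le p/7000$ and apply Theorem 6.1, with $\delta<0.001$.

If $r=d$, then $|S(f)|\ge0.99p^d$. Otherwise each spectral flat is a disjoint union of lines, so at least a fraction $\lambda/p$ of it lies in $\Omega$. Hence $\lambda\le p\delta=s+t-2\le st-1$. By (VI.5), $K(f)\ge0.99(\lambda+1)$. ■

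When $Z$ lies on one line and $\lambda+1\le p/7000$, this bound is within one percent of (VII.1).

In the plane, Section IV also shows that (VII.1) is accurate to within $3|Z|$ whenever $\lambda\le p/2$.

**Theorem 7.2:** For $d=2$ and odd prime $p$,
$$\operatorname{spark}\boldsymbol W^{(2)}(\Omega)\ge p\min\{\lambda,p/2\}+2p-3|Z|.$$

*Proof:* A null vector $f$ of least support can be chosen with values in $\mathbb K$, and scaled so that $f\in\Lambda$ and $[f]\ne0$. For some $w$, Lemmas 4.1 and 4.2 give a function $c$ of degree $2p-w$ supported in $Z$, and a function of degree $w-2$ supported in $S(f)$. By (IV.1), $|S(f)|\ge p(p+2-w)$. So it suffices to show
$$w\le\max\{p-\lambda,\ p/2\}+3|Z|/p.$$

We may assume $w>p/2+2|Z|/p$, which implies $|Z|<w^2/4$. Lemma 4.4 applied to $c$ gives $m<w/2$ with
$$m(w-m)\le|Z|<\frac p2\Big(w-\frac p2\Big).$$
Hence $w-m>p/2$ and $m<2|Z|/p$. Alternative (i) then gives $w\le p/2+3|Z|/p$, and alternative (ii) gives $w-m\le p-\lambda$. Either implies the claim. ■

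## VIII. Conclusion

We have described the signals on $\mathbb F_p^d$ that come within a factor $K\le p/7000$ of equality in the uncertainty principle. They are combinations of at most $K+3K^2/p$ Dirac combs, whatever the dimension. For $d\ge3$ this description fails at some $K<p$. It follows that, for any sampling pattern, every column dependency of size at most $p^{d+1}/(7000|Z|)$ comes from flats in frequency space that are almost entirely unsampled.

We have not optimized the constants. Theorem 6.1 is vacuous for $p<7000$, or for $p<48$ when $d\le2$. It also concerns exact supports and gives no bound on sensitivity to noise.

Two problems remain open here. The first is whether every signal on $\mathbb F_p^d$ is a combination of $K^{O(1)}$ combs, uniformly in $p$ and $d$ and with no restriction on $K$. The second is whether Theorem 6.1 extends to composite side $N$, with $p$ replaced by the least prime factor of $N$.
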